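# When Finite Ladders Beat Stein Transport: A Matching Transition in Parallel Tempering

Claude

*Autonomous unpublished manuscript*

## Abstract

On an infinitely fine temperature ladder, the Stein residual governs the round-trip rate of transport-accelerated parallel tempering. We ask how much better a finite ladder can do. We answer this for affine transports on two kinds of regular product paths, under the efficient-local-exploration model. If $n$ non-Gaussian coordinates share one identifiable shape at each temperature, the Stein flow is asymptotically optimal among all finite ladders and all affine maps, including the leading constant. The answer changes when the shapes are drawn uniformly from an identifiable $k$-dimensional torus that annealing rotates by half a turn. The Stein flow always has rate $\Theta(n^{-1/2})$, and it remains optimal for $k\ge3$. For $k=1$, a single edge achieves a rate of order one. For $k=2$, the optimal rate is $n^{-\min\{1/2,\ \mathsf{Area}/8\pi\}+o(1)}$, where the area of the torus is measured in the Stein residual metric. Every case occurs under ordinary temperature annealing of a strongly convex potential. Without transport there is no such gain: on a geometric path, adding a temperature never lowers the rate.

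## 1 Introduction

Parallel tempering (PT) passes states along a ladder of distributions joining a reference to a target. Its round-trip rate falls when neighboring distributions overlap poorly. Applying an invertible map before each exchange can restore the overlap (Zhang et al., 2026).

The CAT-PT paper (Anonymous, 2026) builds inexpensive affine maps by minimizing a Stein residual. A squared residual of order $r$ gives a round-trip rate of order at least $(1+\sqrt r)^{-1}$. Under additional conditions, its Theorems 4 and 5 show that no velocity in the same class does better in the fine-ladder limit. Its bound for finite ladders, Theorem 6, requires all maps to preserve a common statistic. The affine group preserves no nonconstant statistic. This leaves a question: *is the fine-ladder Stein rate the best that affine transport can achieve on any ladder?*

The Stein residual tests only maps near the identity, whereas an edge of positive width can use a distant map. In a product distribution, annealing may give one coordinate the shape that another had before. A permutation then explains a change that no infinitesimal affine motion explains. For the paths studied here, we show that this is asymptotically the only way to beat the Stein flow, and we compute the gain.

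Our contributions, all in the efficient-local-exploration model, are:

- For raw PT on a geometric path, acceptance probabilities are submultiplicative. The fine-ladder rate therefore bounds the rate of every finite ladder (Theorem 1).
- For regular products of identical, identifiable coordinates, no finite ladder with affine maps improves the leading constant of the Stein flow. This covers the Many-Well path of CAT-PT as the number of double wells grows (Theorem 2).
- For random shapes on a rotating torus, we find the optimal exponent in every torus dimension. In dimension two it varies continuously with the residual area and has a transition at area $4\pi$ (Theorem 3).

## 2 Related Work

**Parallel tempering.** Product targets are the standard model for dimension scaling (Atchadé et al., 2011). Syed et al. (2022) derive the round-trip formula used here and its fine-ladder limit. Surjanovic et al. (2022) avoid a costly path by fitting a Gaussian reference to a nearly Gaussian posterior. In our examples the endpoints are fixed and all coordinates stay uniformly non-Gaussian.

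**Linear maps between product measures.** The Darmois–Skitovich theorem implies that an invertible linear map preserving the independence of non-Gaussian coordinates is a scaled permutation (Comon, 1994). Mahvari & Kramer (2024) study the stability of such characterizations. As a tool, we prove a quantitative form of the classical characteristic-function argument. We then use Stein orthogonality to obtain exact constants in the acceptance probability.

**Random matching.** Ajtai et al. (1984) discovered the logarithmic cost of planar matching. Caracciolo et al. (2014) predicted its constant, and Ambrosio et al. (2019; 2022) proved it. Our planar construction uses their theorem. Our converse adapts their linearized dual potential to a sample matched with its own translate, uniformly over translations. Using a shift to imitate a costly transformation also recalls entanglement embezzlement (van Dam & Hayden, 2003).

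## 3 Problem Formulation

### 3.1 Finite ladders and transported exchange

The stationary acceptance and rejection of a swap between densities $p,q$ are
$$A(p,q)=\iint\min\{p(x)q(y),p(y)q(x)\}\,dx\,dy,\qquad r(p,q)=1-A(p,q).$$
An exchange between $\pi_s$ and $\pi_t$ through a map $T$ has acceptance $A(T_\#\pi_s,\pi_t)$. Let $A^\star(s,t)$ be its supremum over invertible affine maps.

Take a ladder $0=t_0<\dots<t_K=1$ with edge rejections $r_l$. Under deterministic even–odd scheduling and efficient local exploration, its round-trip rate is
$$\tau=(2+2\mathcal I)^{-1},\qquad \mathcal I=\sum_l\frac{r_l}{1-r_l}$$
(Syed et al., 2022; Anonymous, 2026, Lemma 2). Let $\mathcal I^\star$ be the infimum of $\mathcal I$ over all finite ladders and all invertible affine maps. The optimal rate is $\tau^\star=(2+2\mathcal I^\star)^{-1}$.

A velocity curve $v$ has Stein residual $\varrho^v_t=\partial_t\log\pi_t+\nabla\!\cdot v_t+v_t\cdot\nabla\log\pi_t$. Its fine-ladder barrier is
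$$\Lambda(v)=\frac12\int_0^1\mathbb E|\varrho_t^v(X)-\varrho_t^v(X')|\,dt,$$
where $X,X'\sim\pi_t$ are independent.

### 3.2 Product paths and the residual metric

Let $\Theta$ be $[0,1]$ or $\mathbb T^k=\mathbb R^k/\mathbb Z^k$. On the torus, $a-b$ denotes a shortest representative. A *shape family* consists of densities $p_\theta=e^{-u_\theta}$ on $\mathbb R$, $\theta\in\Theta$, each with mean zero and variance one.

**Assumption 1 (Regular shapes).** *The following hold uniformly in $\theta$.*

1. *The potential $u_\theta$ is $C^1$ in $x$. Both $u_\theta$ and $u_\theta'$ are smooth in $\theta$, and they and their $\theta$-derivatives grow at most polynomially in $x$.*
2. *We have $p_\theta(x)\le Ce^{-cx^2}$, and $u_\theta$ is a $c$-strongly convex function plus a function bounded by $C$.*

The affine Stein features are $u_\theta'$ and $xu_\theta'-1$. Let $\rho_\theta$ be $\nabla_\theta\log p_\theta$ minus its $L^2(p_\theta)$ projection onto their span. The *residual metric* is
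$$g(\theta)=\mathbb E_\theta[\rho_\theta\rho_\theta^\top].$$
This is the projected metric of Anonymous (2026, Appendix I.2). We call $\theta$ *identifiable* if:

- $p_\theta$ is non-Gaussian and $g(\theta)\succ0$;
- $p_\theta\ne p_{\theta'}$ for all $\theta'\ne\theta$;
- either every member of the family is even, or $p_\theta(-\,\cdot)$ is not a member.

With $\gamma$ the standard Gaussian, we study paths on $\mathbb R^d$ of the form
$$\pi_t=(\Gamma_t)_\#\Big(\bigotimes_{j=1}^np_{\theta_j(t)}\otimes\gamma^{\otimes(d-n)}\Big),\tag{1}$$
where $\Gamma_t$ is a smooth curve of invertible affine maps. Affine transports absorb $\Gamma_t$, so the proofs take it to be the identity.

Off-diagonal affine Stein features are orthogonal to every function of a single coordinate. The least-squares residual over all affine velocities is therefore $\sum_j\dot\theta_j\cdot\rho_{\theta_j(t)}(x_j)$. We call the flow of the minimizing velocity the *Stein flow*. Its squared residual and residual length are
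$$\mathcal E(t)=\sum_{j=1}^n\dot\theta_j^\top g(\theta_j(t))\dot\theta_j,\qquad \mathcal L=\int_0^1\sqrt{\mathcal E(t)}\,dt.$$

All limits are taken as $n\to\infty$ with the shape family fixed, uniformly in $d\ge n$. Constants never depend on $n$ or $d$.

## 4 A Tempering Path That Rotates Shapes

A *rotation path* is a path (1) with $\Theta=\mathbb T^k$ and $\theta_j(t)=\theta_j+te_1/2$. Temperature annealing can produce one. For small $\epsilon>0$, set $U_\theta(0)=0$ and
$$U_\theta(x)=\frac{x^2}{2}\big\{1+\epsilon P_\theta(\log|x|-\theta_1)\big\},\qquad P_\theta(z)=\cos2\pi z+\sum_{l=2}^k\cos2\pi(lz+\theta_l).$$
Since $e^tU_\theta(x)=U_{\theta+te_1/2}(e^{t/2}x)$, the distributions
$$\pi_t(x)\propto\exp\Big\{-e^t\sum_{j=1}^nU_{\theta_j}(x_j)\Big\},\qquad 0\le t\le1,\tag{2}$$
form a rotation path.

**Proposition 1 (Convex rotation paths).** *Fix $k$ and let $\epsilon$ be sufficiently small. Then $1/2\le U_\theta''\le2$ away from zero. The standardized family satisfies Assumption 1, and every parameter is identifiable. For all choices of the $\theta_j$, every affine velocity curve on (2) has $\Lambda(v)\ge c\sqrt n$.*

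*Moreover, the two-dimensional subfamilies $(\theta_1,\theta_2,N\theta_2)$ of the family with $k=3$ attain every value of $\int_{\mathbb T^2}\sqrt{\det g}$ in $(0,\infty)$ as $\epsilon$ and $N\in\mathbb N$ vary.*

For example, take $k=1$, $n$ even, and $\theta_j=j/n$. Increasing $t$ by $2/n$ gives each coordinate the previous shape of its neighbor. A cyclic shift and a rescaling then have acceptance one, so $\tau^\star=1/2$. Yet every affine velocity has fine-ladder rate $O(n^{-1/2})$.

This map belongs to the same transport class. After one harmless sign change, if needed, its determinant is positive, so it is the flow of a time-dependent linear velocity. Theorem 3 determines how much of the gain survives when the shapes are random.

## 5 Theoretical Analysis

We first treat raw exchange, then identical coordinates, and finally random shapes.

### 5.1 Refinement never hurts raw exchange

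**Theorem 1 (Submultiplicative acceptance).** *Let $\pi_t\propto\pi_0e^{tV}$, where $V$ is real-valued and $\int e^Vd\pi_0<\infty$. For $0\le s<t<u\le1$,*
$$A(\pi_s,\pi_u)\le A(\pi_s,\pi_t)\,A(\pi_t,\pi_u).$$
*Adding a temperature therefore never lowers the raw round-trip rate. Every raw ladder with $K$ edges satisfies $\mathcal I\ge K(e^{\Lambda(0)/K}-1)\ge\Lambda(0)$.*

After reparameterization, this applies to (2). The gain in Section 4 is thus an effect of transport.

### 5.2 Stein fitting is optimal for identical coordinates

**Theorem 2 (Sharp finite-ladder barrier).** *Suppose $\Theta=[0,1]$, Assumption 1 holds, and every $t\in(0,1]$ is identifiable. For the path (1) with $\theta_j(t)=t$,*
$$\mathcal I^\star=(1+o(1))\frac{\mathcal L}{\sqrt\pi}=(1+o(1))\sqrt{\frac n\pi}\int_0^1\sqrt{g(t)}\,dt.$$
*Fine ladders with the Stein flow attain this value asymptotically.*

The reference may be Gaussian. In particular, the theorem applies to the Structured Many-Well path of CAT-PT with $n$ double wells and any number of Gaussian coordinates (Appendix F.2).

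### 5.3 The dimension and area of the shape family

**Theorem 3 (Matching transition).** *Consider a rotation path whose family satisfies Assumption 1 and has every parameter identifiable. Let $\theta_1,\dots,\theta_n$ be independent and uniform on $\mathbb T^k$. The ladder and maps may depend on them. Then $\mathcal L=\Theta(\sqrt n)$, and the following hold in probability.*

1. *If $k=1$, then $\mathcal I^\star=O_{\mathbb P}(1)$.*
2. *If $k=2$ and $\mathsf{Area}=\int_{\mathbb T^2}\sqrt{\det g(\theta)}\,d\theta$, then*
$$\frac{\log\mathcal I^\star}{\log n}\longrightarrow\min\Big\{\frac{\mathsf{Area}}{8\pi},\frac12\Big\}.$$
3. *If $k\ge3$, then $\sqrt\pi\,\mathcal I^\star/\mathcal L\to1$.*

For $k=1$, and for $k=2$ with $\mathsf{Area}<4\pi$, a single edge attains the stated bound. Its map is a permutation followed by coordinatewise affine maps. On path (2) it costs $O(n)$ to apply.

The threshold has a simple explanation. Matching the shapes with total squared $g$-distance $Q$ gives acceptance about $e^{-Q/4}$. In dimension two, a gap $h\gg n^{-1/2}$ has $Q\approx\frac{\mathsf{Area}}{2\pi}\log(nh^2)$. A ladder with $1/h$ such edges has barrier about $h^{-1}(nh^2)^{\mathsf{Area}/8\pi}$. This decreases with $h$ exactly when $\mathsf{Area}<4\pi$. Appendix E proves the bounds needed for all ladders and maps.

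By Proposition 1, every exponent in $(0,1/2]$ occurs for temperature annealing of a potential with condition number at most four. All these paths have squared Stein residual of order $n$.

## 6 Conclusion

On regular product paths, the Stein residual gives the optimal finite-ladder barrier when identifiable shapes are identical or are spread randomly over a torus of dimension at least three. It can miss a polynomial gain when the shapes fill a circle or a surface. These results complement the fine-ladder theorems of CAT-PT and do not contradict them.

The analysis assumes efficient local exploration and known maps, and the rotation paths are constructed examples. Nonlinear coordinatewise maps transport product measures exactly, so the lower bounds are specific to affine transport. Dependent coordinates and the cost of learning the matching remain open.

## AI Use Statement

An AI system wrote this paper. The proofs have not been independently refereed, and no claim relies on numerical experiments.

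## A Technical Setup

Write $B(p,q)=-2\log\int\sqrt{pq}$. Since $\min\{a,b\}\le\sqrt{ab}$, we have $A\le e^{-B}$. For a random vector, write $\|X\|=(\mathbb E|X|^2)^{1/2}$. We use two published results.

**(T)** If $\mu$ is a product of standard Gaussians and members of a regular family, then $W_2^2(q,\mu)\le C\,\mathrm{KL}(q\|\mu)$ for every law $q$. This follows from the Bakry–Émery criterion, Holley–Stroock perturbation, tensorization, and the Otto–Villani theorem (Bakry et al., 2014, Chapters 5 and 9).

**(M)** Take two independent uniform $N$-samples from a bounded connected Lipschitz domain $\Omega\subset\mathbb R^2$. The expected minimum sum of squared matching distances is $(|\Omega|/2\pi+o(1))\log N$. The expected squared $W_2$ distance from either empirical measure to the uniform law is $O(\log N/N)$ (Ambrosio et al., 2022, Corollary 1.3 and Theorem 1.1).

### A.1 Test functions

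**Lemma 1 (Smoothed residual scores).** *For each $\eta\in(0,1)$ there are smooth vector-valued functions $f_\theta$ such that*
$$|f_\theta''|\le C_\eta,\qquad \mathbb E_\theta f_\theta=\mathbb E_\theta f_\theta'=\mathbb E_\theta[xf_\theta']=0,\qquad\|f_\theta-\rho_\theta\|_{L^2(p_\theta)}\le\eta.$$
*Let $\varphi=v\cdot f_\theta$ and $|v|,|w|\le\delta$, where $\delta$ is small enough in terms of $\eta$. Then*
$$\begin{aligned}\mathbb E_{\theta+w}\varphi&=v^\top g(\theta)w+O(\eta+C_\eta\delta)|v||w|,\\ \operatorname{Var}_{\theta+w}\varphi&=v^\top g(\theta)v+O(\eta+C_\eta\delta)|v|^2,\\ \log\mathbb E_{\theta+w}e^{\varphi}&=\mathbb E_{\theta+w}\varphi+\tfrac12\operatorname{Var}_{\theta+w}\varphi+O(C_\eta\delta)|v|^2.\end{aligned}\tag{3}$$

*Proof.* Integration by parts shows that $x$ and $x^2/2$ are dual to the two Stein features. The features are therefore linearly independent, and $\rho_\theta$ depends continuously on $\theta$. By compactness, finitely many functions $f\in C_c^\infty$ suffice to approximate every $\rho_\theta$ within $c\eta$ in $L^2(p_\theta)$. For such an $f$, the quantities
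$$\mathbb E_\theta f,\qquad a=\mathbb E_\theta f'=\mathbb E_\theta[(f-\rho_\theta)u_\theta'],\qquad b=\mathbb E_\theta[xf']=\mathbb E_\theta[(f-\rho_\theta)(xu_\theta'-1)]$$
are $O(c\eta)$. Take $c$ small and let $f_\theta$ be $f-ax-bx^2/2$, centered.

The constraints make $f_\theta$ orthogonal to both features. Hence $\mathbb E_\theta[f_\theta(\nabla_\theta\log p_\theta)^\top]=\mathbb E_\theta[f_\theta\rho_\theta^\top]=g+O(\eta)$. They also give $|f_\theta'|\le C_\eta(1+|x|)$ and $|f_\theta|\le C_\eta(1+x^2)$. Taylor expansion in $w$ and $v$ gives (3), with remainders controlled by Assumption 1. □

### A.2 Coordinatewise maps

**Lemma 2 (Acceptance of a matching).** *For $a,b\in\Theta$ and $w=a-b$, there is an affine map $T_{ab}$ of $\mathbb R$ such that $B_{ab}=B((T_{ab})_\#p_a,p_b)$ satisfies*
$$B_{ab}\le C|w|^2,\qquad B_{ab}=\tfrac14w^\top g(b)w+o(|w|^2)\quad\text{uniformly as }w\to0.$$
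*If the coordinates of two products are matched and these maps are applied, then $A\ge e^{-B-C\sqrt B}$, where $B$ is the sum of the $B_{ab}$. In Theorems 2 and 3, fine ladders with the Stein flow give $\mathcal I^\star\le(1+o(1))\mathcal L/\sqrt\pi$.*

*Proof.* Let $X\sim p_\theta$. The square-root density of $\alpha X+\beta$ is a $C^1$ function of $(\theta,\alpha,\beta)$, $\alpha>0$, with values in $L^2$. Its derivative at $(b,1,0)$ in direction $(w,\alpha',\beta')$ is
$$\tfrac12\sqrt{p_b}\,\{w\cdot\nabla_\theta\log p_b+\alpha'(xu_b'-1)+\beta'u_b'\}.$$
Choose $\alpha',\beta'$ to cancel the projection onto the features. Uniformly in $b$, this gives
$$\sqrt{(T_{ab})_\#p_a}=\sqrt{p_b}\,(1+\tfrac12w\cdot\rho_b)+o(|w|)\quad\text{in }L^2.\tag{4}$$
The expansion of $B_{ab}$ follows. When $w$ is bounded away from zero, use the identity map and compactness.

Let $p,q$ be the two products after transport. Put $m\propto\sqrt{pq}$ and $L=\log(p/q)$. By Jensen's inequality,
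$$A=e^{-B}\,\mathbb E_{m\otimes m}e^{-|L(X)-L(X')|/2}\ge\exp\{-B-\sqrt{\operatorname{Var}_mL/2}\}.$$
The inequality $xy\log^2(x/y)\le(x-y)^2$ gives, for each coordinate,
$$\int\sqrt{p_jq_j}\log^2(p_j/q_j)\le4\int(\sqrt{p_j}-\sqrt{q_j})^2\le4B(p_j,q_j).$$
The law $m$ is a product and each $\int\sqrt{p_jq_j}$ is bounded below. Thus $\operatorname{Var}_mL\le CB$.

Finally, fix $n$. The Stein flow agrees with the maps $T_{ab}$ to first order, so (4) applies to it. An edge of width $h$ then has rejection $\frac h2\mathbb E|\varrho_t(X)-\varrho_t(X')|+o(h)$, uniformly in $t$, where $\varrho_t=\sum_j\dot\theta_j\cdot\rho_{\theta_j(t)}$. Refining the ladder bounds $\mathcal I^\star$ by the barrier of this flow. The summands of $\varrho_t$ are independent with bounded third moments. For $t>0$, the central limit theorem gives $\frac12\mathbb E|\varrho_t(X)-\varrho_t(X')|\sim\sqrt{\mathcal E(t)/\pi}$. Divide by $\sqrt n$ and integrate using dominated convergence. □

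### A.3 Grouping short edges

**Lemma 3 (Blocks of a ladder).** *Fix $\kappa>0$. Consecutive affine edges with total odds at most $\mathcal I$ can be partitioned into at most $\mathcal I/\kappa$ single edges and at most $\mathcal I/\kappa+1$ runs. Each run has total rejection $S<\kappa$, and its endpoints satisfy $1-A^\star(s,t)\le S+2S^2$.*

*Proof.* Single out each edge on which the cumulative rejection reaches a new multiple of $\kappa$. This gives the counts and the bound $S<\kappa$.

Within a run, compose the maps to move every distribution to the coordinates of the last level. Call the results $q_0,\dots,q_m$. Write $p\wedge q=p\otimes q-q\otimes p$, so that $r(p,q)=\frac12\|p\wedge q\|_1$. Integrating out one variable gives $\|p-q\|_1\le2r(p,q)$. Now
$$q_0\wedge q_m=\sum_lq_l\wedge q_{l+1}-\sum_l(q_l-q_0)\wedge(q_{l+1}-q_l).$$
Taking norms gives $r(q_0,q_m)\le S+4\sum_{j<l}r_jr_l\le S+2S^2$. □

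## B Proof of Theorem 1: Raw Exchange

Let $Q$ be the quantile function of $V$ under $\pi_t$. Evaluate $d\pi_s/d\pi_t$ and $d\pi_u/d\pi_t$ at $V=Q(x)$. This gives a nonincreasing function $f$ and a nondecreasing function $h$ on $(0,1)$. The claimed inequality becomes
$$2\iint_{x>y}f(x)h(y)\,dx\,dy\le\Big(2\int xf(x)\,dx\Big)\Big(2\int(1-y)h(y)\,dy\Big).$$
Both sides are bilinear. By the layer-cake formula, it suffices to take $f=\mathbf 1_{[0,a]}$ and $h=\mathbf 1_{[1-b,1]}$. The inequality then reads $(a+b-1)_+^2\le a^2b^2$, which follows from $(1-a)(1-b)\ge0$.

For $x,y\ge1$ we have $xy-1\ge(x-1)+(y-1)$. Applying this to reciprocal acceptances shows that refinement cannot increase $\mathcal I$.

The exponential family is smooth on $(0,1)$. Thus $r(\pi_t,\pi_{t+\delta})=\delta\lambda(t)+o(\delta)$ locally uniformly, where $\lambda(t)=\frac12\mathbb E|V(X)-V(X')|$. Repeated refinement gives
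$$A(\pi_s,\pi_u)\le\exp\Big\{-\int_s^u\lambda(t)\,dt\Big\}.\tag{5}$$
This extends to the endpoints because $t\mapsto\pi_t$ is continuous in $L^1$. Sum the odds over the ladder and apply Jensen's inequality. □

## C From Affine Maps to Matchings

This section bounds the acceptance of an arbitrary affine map by the cost of a matching. We state the bound and a supporting lemma, deduce the bound, and then prove the lemma.

Fix a compact set $\Theta_0$ of identifiable parameters; constants may depend on it. Let
$$\mu=\bigotimes_{i\le n}p_{a_i}\otimes\gamma^{\otimes(d-n)},\qquad\nu=\bigotimes_{j\le n}p_{b_j}\otimes\gamma^{\otimes(d-n)},\qquad a_i\in\Theta,\ b_j\in\Theta_0.$$
For an invertible affine $T$, put $\mu'=T_\#\mu$, $A=A(\mu',\nu)$ and $B=B(\mu',\nu)$. Let $Y$ have density $m\propto\sqrt{\mu'\nu}$, and let $X=T^{-1}Y$. Then
$$\mathrm{KL}(X\|\mu)+\mathrm{KL}(Y\|\nu)=B.\tag{6}$$

**Proposition 2 (Matching bounds acceptance).** *There is a permutation $\sigma$ of $\{1,\dots,n\}$ such that the vectors $w_j=a_{\sigma(j)}-b_j$ satisfy the following.*

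1. *$\sum_j|w_j|^2\le CB$.*
2. *For each $\eta>0$ there is $\delta>0$, depending only on $\eta$, the family and $\Theta_0$, such that*
$$B\ge\frac{1-\eta}4\sum_j\min\{w_j^\top g(b_j)w_j,\delta\}-1.$$
3. *Along a sequence of instances, suppose $B$ is bounded. Suppose index sets $S$ satisfy $\max_{j\in S}|w_j|\to0$ and $\sum_{j\in S}w_j^\top g(b_j)w_j\to\lambda^2$ with $\lambda>0$. Then $\limsup A\le2\Phi(-\lambda/\sqrt2)$, where $\Phi$ is the normal distribution function.*

**Lemma 4 (Rigidity on the overlap).** *There are a permutation $\sigma$ satisfying part 1 and signs $\varepsilon_j$, all positive unless the family is even, with the following property. Put $\widetilde X_j=\varepsilon_jX_{\sigma(j)}$. Let $F(y)=\sum_{j\le n}\varphi_j(y_j)$, where $|\varphi_j''|\le D$ and $\mathbb E_{b_j}\varphi_j'=\mathbb E_{b_j}[x\varphi_j']=0$. Then*
$$\mathbb E|F(\widetilde X)-F(Y)|\le CD(B+\sqrt B).\tag{7}$$

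*Proof of Proposition 2.* Part 1 is contained in Lemma 4.

For part 2, apply Lemma 1 with accuracy $\eta'$. Set $\varphi_j=\frac12w_j\cdot f_{b_j}$ if $|w_j|\le\zeta$, and $\varphi_j=0$ otherwise. The variational formula for relative entropy gives
$$\begin{aligned}\mathrm{KL}(Y\|\nu)&\ge\mathbb EF(Y)-\sum_j\log\mathbb E_{b_j}e^{\varphi_j},\\ \mathrm{KL}(X\|\mu)&\ge-\mathbb EF(\widetilde X)-\sum_j\log\mathbb E_{b_j+w_j}e^{-\varphi_j}.\end{aligned}$$
By (3), the two logarithms for index $j$ sum to $(\frac18-\frac12+\frac18)w_j^\top g(b_j)w_j$, up to the stated errors. Adding the inequalities and using (6) and (7),
$$B+C_{\eta'}\zeta(B+\sqrt B)\ge\big(\tfrac14-C\eta'-C_{\eta'}\zeta\big)\sum_{|w_j|\le\zeta}w_j^\top g(b_j)w_j.$$
By part 1, at most $CB/\zeta^2$ indices are omitted. With $\delta=\zeta^3$, they contribute at most $C\zeta B$ to the truncated sum. Use $\sqrt B\le B+1$, and choose first $\eta'$ and then $\zeta$ small.

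For part 3, take $F(y)=\sum_{j\in S}w_j\cdot f_{b_j}(y_j)$ with accuracy $\eta$. Write $F(\widetilde X)=\widetilde F(Y)$. The measure with density $\min\{\mu'(x)\nu(y),\mu'(y)\nu(x)\}$ is symmetric and has mass $A$. It is dominated by both $\mu'\otimes\nu$ and $m\otimes m$. At least half of its mass lies in $\{F(x)\le F(y)\}$. Hence, for $\zeta>0$,
$$A\le2(\mu'\otimes\nu)\{\widetilde F(x)-F(y)\le\zeta\}+2m\{|\widetilde F-F|>\zeta\}.$$
The last term tends to zero by (7). Under $\mu'\otimes\nu$, the difference $\widetilde F(x)-F(y)$ is a sum of independent terms satisfying Lyapunov's condition. By (3), its mean is $(1+O(\eta))\lambda^2+o(1)$ and its variance is $(2+O(\eta))\lambda^2+o(1)$. Apply the central limit theorem, then let $\zeta,\eta\to0$. □

*Proof of Lemma 4.* **Reduction to an orthogonal map.** By (6) and (T), we can construct $X'\sim\mu$ and $Y'\sim\nu$ on the same space with $\|X-X'\|+\|Y-Y'\|\le C\sqrt B$. Let $\Sigma=\operatorname{Cov}X$ and $\widehat X=\Sigma^{-1/2}(X-\mathbb EX)$. Both $\widehat X$ and $X'$ are isotropic, so their cross-covariance has operator norm at most one. This gives the inequality of Gelbrich (1990):
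$$\|X-\widehat X\|^2=|\mathbb EX|^2+\|\Sigma^{1/2}-I\|_F^2\le\|X-X'\|^2.$$
Define $\widehat Y$ in the same way. It is an isotropic linear image of $\widehat X$, so $\widehat Y=O\widehat X$ for an orthogonal matrix $O$. Thus $Z=OX'$ satisfies $\|Z-Y'\|\le C\sqrt B$.

**A functional equation.** For a standardized law $p$ and $|s|\le1$, the characteristic function has modulus at least $1/2$. Define
$$H_p(s)=\frac{\mathbb E_p[xe^{\mathrm isx}]}{s\,\mathbb E_pe^{\mathrm isx}},\qquad H_p(0)=\mathrm i.$$
This is jointly continuous in $s$ and the shape parameter, and $|sH_p(s)|\le2$. Put $c_j=\mathbb Ee^{\mathrm isY_j'}$, $\tilde c_j=\mathbb Ee^{\mathrm isZ_j}$ and $e(y)=(e^{\mathrm isy_j}-c_j)_{j\le d}$. Then
$$\mathbb E[e(Z)Z^\top]-\mathbb E[e(Y')Y'^\top]=\mathbb E[(e(Z)-e(Y'))Z^\top]+\mathbb E[e(Y')(Z-Y')^\top].$$
The coordinates of $Z$ are orthonormal. Those of $e(Y')$ are orthogonal with norms at most one. By Bessel's inequality, the right side has Frobenius norm at most $2\|Z-Y'\|$.

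Multiply on the right by $O$. Write $\mu_i,\nu_j$ for the marginals. By independence, entry $(j,i)$ of the left side becomes
$$sO_{ji}\{\tilde c_jH_{\mu_i}(O_{ji}s)-c_jH_{\nu_j}(s)\}.$$
We have $|\tilde c_j|\ge1/2$, $\sum_j|\tilde c_j-c_j|^2\le CB$ and $\sum_iO_{ji}^2=1$. It follows that
$$\sum_{i,j}O_{ji}^2\,s^2|H_{\mu_i}(O_{ji}s)-H_{\nu_j}(s)|^2\le CB.$$
The same argument applies with $\mu,\nu$ interchanged and $O$ transposed. Adding and integrating gives $\sum_{i,j}O_{ji}^2\,\Xi(O_{ji};\mu_i,\nu_j)\le CB$, where
$$\Xi(a;p,q)=\int_{-1}^1s^2\big\{|H_p(as)-H_q(s)|^2+|H_q(as)-H_p(s)|^2\big\}ds.$$

Suppose $\Xi(a;p,q)=0$ with $|a|<1$. Then $H_q(s)=H_q(a^2s)$, and iteration gives $H_q\equiv\mathrm i$. The characteristic function of $q$ equals $e^{-s^2/2}$ on $[-1,1]$. It is analytic, so $q$ is Gaussian. By compactness, therefore, $\Xi\ge c$ whenever $|a|\le0.9$, $p$ is $\gamma$ or a member of the family, and $q=p_b$ with $b\in\Theta_0$. Hence
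$$\sum_{j\le n}\ \sum_{i:\,|O_{ji}|\le0.9}O_{ji}^2\le CB.\tag{8}$$

**Extraction of a permutation.** Each row and column of $O$ has at most one entry of modulus above $0.9$. By (8), at most $CB$ of the first $n$ rows have none. For each of the others, let $\sigma(j)$ and $\varepsilon_j$ be the position and sign of that entry. The squared distance from this row to $\varepsilon_je_{\sigma(j)}$ is at most $2(1-O_{j\sigma(j)}^2)$. Summing over these rows gives
$$\sum_j\mathbb E(Y_j'-\varepsilon_jX'_{\sigma(j)})^2\le CB.\tag{9}$$
A summand is at least $c$ if $\sigma(j)>n$, or if $\varepsilon_j=-1$ and the family is not even. Indeed, identifiability and compactness separate the two marginal laws in $W_2$. Discard these at most $CB$ rows as well. Complete $\sigma$ to a permutation of $\{1,\dots,n\}$ using positive signs. Each new summand is at most four, so (9) still holds.

Next, $W_2(p_a,p_b)\ge c|a-b|$ for $b\in\Theta_0$. To see this for small $w=a-b$, apply (3) with a fixed small $\eta$. The means of $w\cdot f_b$ under the two laws differ by at least $c|w|^2$. They also differ by at most $C|w|W_2(p_a,p_b)$, since $|f_b'|\le C(1+|x|)$. Compactness handles the remaining $w$. Part 1 now follows from (9).

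**The test statistic.** Let $\Delta=\widetilde X-(Y_j)_{j\le n}$. By (9), $\|\Delta\|^2\le CB$. Since $\Delta$ is affine in $\widehat Y$, we can write $\Delta=W\widehat Y+z$ with $\|W\|_F^2+|z|^2\le CB$.

Put $G=(\varphi_j'(Y_j'))_{j\le n}$. Its coordinates are independent and centered, with fourth moments at most $CD^4$. Up to an error $D|\Delta|^2/2$, the difference $F(\widetilde X)-F(Y)$ equals
$$(\nabla F(Y)-G)\cdot\Delta+G\cdot W(\widehat Y-Y')+G\cdot(WY'+z).$$
The first two terms have $L^1$ norm at most $CDB$. This follows from Cauchy–Schwarz and $\|W^\top G\|\le CD\|W\|_F$. The products $G_jY_l'$ are centered, including when $j=l$ by hypothesis. Two of them are uncorrelated unless their index sets agree. The third term therefore has $L^2$ norm at most $CD\sqrt B$. This proves (7). □

## D Proof of Theorems 2 and 3(3): Optimality of the Stein Flow

Lemma 2 gives the upper bounds. For the lower bounds, we first show that permutations have negligible effect and then sum over a ladder.

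Fix $\epsilon\in(0,1)$. Take $\Theta_0=[\epsilon,1]$ in Theorem 2 and $\Theta_0=\mathbb T^k$ in Theorem 3. Consider pairs $s<t$ with $t\ge\epsilon$, and put $\ell=\int_s^t\sqrt{\mathcal E}$. Then $\ell\asymp\sqrt n\,(t-s)$, with constants depending on $\epsilon$. Apply Proposition 2 to $\pi_s,\pi_t$ and any map with $A\ge1/n$. We claim that, uniformly,
$$w_j=\theta_j(s)-\theta_j(t)\quad\text{for all but }o(n)\text{ indices }j.\tag{10}$$

In Theorem 2 this holds for every index. For $k\ge3$, put $\zeta=n^{-0.45}$. Let $N(h)$ count the ordered pairs $i\ne j$ with $|\theta_i-\theta_j-he_1|\le2\zeta$. Its mean is $O(n^{0.65})$. Differences belonging to distinct unordered pairs are pairwise independent, so its variance is also $O(n^{0.65})$. Apply Chebyshev's inequality and a union bound over a $\zeta$-grid of $h$. With probability tending to one, for all $s,t$, at most $n^{0.9}$ pairs $i\ne j$ satisfy $|\theta_i(s)-\theta_j(t)|\le\zeta$.

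Since $B\le\log n$, Proposition 2(1) shows that at most $Cn^{0.9}\log n$ indices have $|w_j|>\zeta$. This proves (10). Also, $\mathcal E(t)/n\to\frac14\int g_{11}$ uniformly in probability, by the law of large numbers and equicontinuity. From now on we work on events of probability tending to one where both conclusions hold with deterministic error bounds.

Put $\mathsf a(\lambda)=2\Phi(-\lambda/\sqrt2)$. Uniformly over the pairs under consideration,
$$A^\star(s,t)\le\max\{e^{-c\ell^2},1/n\},\qquad A^\star(s,t)\le\mathsf a(\ell)+o(1).\tag{11}$$
The first bound follows from (10) and Proposition 2(1). Suppose the second fails by a fixed amount along a sequence of maps. Their acceptances are bounded below, so $B$ and $\ell$ are bounded. Pass to a subsequence with $\ell\to\lambda$. Failure forces $\lambda>0$, because $\mathsf a(0)=1$. Proposition 2(3), with $S$ the set in (10), then gives a contradiction.

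Now take any ladder. Apply Lemma 3 to the edges whose upper endpoint is at least $\epsilon$. Fix $\eta>0$.

- A run satisfies $1-\mathsf a(\ell)\le(1+2\kappa)S+o(1)$. The function $1-\mathsf a$ is increasing, with derivative $1/\sqrt\pi$ at zero. For small enough $\kappa$, this gives $\ell/\sqrt\pi\le(1+\eta)S+o(1)$.
- A single edge has odds at least $\ell/\sqrt\pi-o(1)$. When $\ell$ exceeds a large constant, use the first bound in (11) and $\ell\le C\sqrt n$. Otherwise use the second bound and $\mathsf a(\lambda)\le e^{-\lambda/\sqrt\pi}$, which is (5) for the path $\mathcal N(t\lambda,1)$.

Summing over the blocks gives
$$\frac1{\sqrt\pi}\int_\epsilon^1\sqrt{\mathcal E}\le(1+\eta)\mathcal I+o(1)\,(1+\mathcal I/\kappa),$$
uniformly over ladders and maps. The omitted integral is $O(\epsilon\sqrt n)$. Let $n\to\infty$, and then let $\eta,\epsilon\to0$. □

## E Proof of Theorem 3(1–2): Circles and Surfaces

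### E.1 The circle

Both $(\theta_j)$ and $(\theta_j+1/2\bmod1)$ are uniform samples in $[0,1)$. The order statistics of either sample satisfy $\sum_j\mathbb E(\theta_{(j)}-j/n)^2=O(1)$. Matching equal ranks therefore gives $\sum_j|w_j|^2=O_{\mathbb P}(1)$. By Lemma 2, the single edge from $0$ to $1$ has $1/A=O_{\mathbb P}(1)$. □

### E.2 The surface

We state two matching estimates, deduce the theorem, and then prove the estimates.

**Lemma 5 (Matching a half-turn).** *Fix $\eta,\delta>0$. With probability tending to one, there is a matching of $(\theta_i)$ to the points $b_j=\theta_j+e_1/2$ such that all but $C_{\eta,\delta}$ displacements satisfy $|w_j|\le\delta$, and*
$$\sum_jw_j^\top g(b_j)w_j\le\Big(\frac{\mathsf{Area}}{2\pi}+\eta\Big)\log n.$$

**Lemma 6 (Matching all translates).** *Fix $\eta,\delta>0$. With probability tending to one, the following holds simultaneously for all $s\in[0,1]$, $h\in(0,1/2]$ and permutations $\sigma$. For $a_j=\theta_j+se_1$, $b_j=a_j+he_1$ and $w_j=a_{\sigma(j)}-b_j$,*
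$$\sum_j\min\{w_j^\top g(b_j)w_j,\delta\}\ge\frac{\mathsf{Area}}{2\pi}\log(nh^2)-\eta\log n.$$

*Proof of Theorem 3(2).* Put $\alpha=\mathsf{Area}/8\pi$ and $\beta=\min\{\alpha,1/2\}$. Lemmas 2 and 5 give a single edge with $1/A\le n^{\alpha+o_{\mathbb P}(1)}$. Lemma 2 also gives $\mathcal I^\star=O(\sqrt n)$. This proves the upper bound.

For the lower bound, combine Proposition 2(2) with Lemma 6. For any fixed $\eta>0$, with probability tending to one, all $s<t$ satisfy
$$\frac1{A^\star(s,t)}\ge\max\big\{1,\ n^{-\eta}(\sqrt n\,(t-s))^{2\alpha}\big\}\ge n^{-\eta}(\sqrt n\,(t-s))^{2\beta}\ge n^{\beta-\eta}(t-s).$$
Apply Lemma 3 with $\kappa=1/4$ to any ladder. Each run has $1/A^\star\le2$. Each single edge has $1/A^\star$ at most one plus its odds. The block widths sum to one, so
$$n^{\beta-\eta}\le2(4\mathcal I+1)+4\mathcal I+\mathcal I=13\mathcal I+2.\qquad\square$$

*Proof of Lemma 5.* The two samples are dependent, so we first separate them locally. Fix a large even $m$. Set aside fewer than $m^2$ points, chosen by index, so that $m^2(N+1)-1$ remain for an integer $N$.

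Cut the unit square at order statistics of the first coordinate into $m$ slabs with equal counts. Cut each slab in the same way using the second coordinate. Set aside the points on the cuts. This leaves $m^2$ rectangles with $N$ points each. Given the cuts, these points are independent and uniform in their rectangles.

The cuts lie within $O_{\mathbb P}(n^{-1/2})$ of the regular grid. Stretch each rectangle onto its grid square. The total squared displacement is $O_{\mathbb P}(1)$. The half-turn permutes the squares and fixes none. Each square $Q$ now holds an original sample and a shifted sample, and these two are independent and uniform.

Let $z_Q$ be the center of $Q$, and apply (M) to $g(z_Q)^{1/2}Q$. The optimal cost in the metric $g(z_Q)$ has mean
$$\Big(\frac{|Q|\sqrt{\det g(z_Q)}}{2\pi}+o(1)\Big)\log N.$$
Its square root is Lipschitz in the sample, with a constant independent of $N$. The product Poincaré inequality therefore bounds the variance of this square root by a constant.

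Sum over the squares, and undo the stretching using Minkowski's inequality. Match each point set aside to its own translate. For large $m$, continuity of $g$ gives the cost bound, and the squares have diameter below $\delta/2$. □

*Proof of Lemma 6.* **A dual potential.** Fix a small $\epsilon>0$ and put $R=n^{1/2-\epsilon}$. For nonzero $\xi\in\mathbb Z^2$, define
$$e_\xi(z)=e^{2\pi\mathrm i\xi\cdot z},\qquad q(z,\xi)=\frac1{4\pi^2\xi^\top g(z)^{-1}\xi},\qquad S_\xi=\frac1{\sqrt n}\sum_je_{-\xi}(\theta_j).$$
With $\chi(l)=e^{-2\pi\mathrm ils}(1-e^{-2\pi\mathrm ilh})$, we have
$$D_\xi:=\frac1{\sqrt n}\sum_j\{e_{-\xi}(a_j)-e_{-\xi}(b_j)\}=\chi(\xi_1)S_\xi.$$
Define the real function
$$\psi(z)=\frac1{\sqrt n}\sum_{0<|\xi|\le R}q(z,\xi)D_\xi e_\xi(z).$$

Fix $(z,s,h)$. Each $z$-derivative of $\psi$ of order at most two has the form $n^{-1}\sum_jP(\theta_j)$. Here $P$ is a centered trigonometric polynomial with $O(R^2)$ bounded coefficients. Thus $\mathbb EP^2\le CR^2$ and $|P|\le CR^2$. By Bernstein's inequality, the derivative exceeds $n^{-\epsilon/2}$ in modulus with probability at most $2e^{-cn^\epsilon}$. Its Lipschitz constant in $(z,s,h)$ is polynomial in $n$. A union bound over a grid gives, with probability tending to one,
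$$\sup_{s,h}\|\psi\|_{C^2}\le Cn^{-\epsilon/2}.\tag{12}$$

**Two quadratic forms.** Put
$$G=\sum_j\{\psi(a_j)-\psi(b_j)\},\qquad H=n\int\nabla\psi^\top g^{-1}\nabla\psi\,dz,\qquad\bar q(\xi)=\int q(z,\xi)\,dz.$$
Both $G$ and $H$ have the form $\sum c(\xi,\xi')D_\xi\overline{D_{\xi'}}$, with $0<|\xi|\le R$ and $\xi'\ne0$. For $G$, the coefficient is $\int q(z,\xi)e_{\xi-\xi'}\,dz$. For $H$, it vanishes when $|\xi'|>R$ and otherwise equals
$$\int V_\xi^\top g^{-1}\overline{V_{\xi'}}\,e_{\xi-\xi'}\,dz,\qquad V_\xi=2\pi\mathrm i\,\xi\,q(z,\xi)+\nabla_zq(z,\xi).$$
These coefficients are deterministic and do not depend on $s,h$. Since $g$ is smooth, in both cases
$$|c(\xi,\xi+\omega)|\le C|\xi|^{-2}(1+|\omega|)^{-3},\qquad c(\xi,\xi)=\bar q(\xi)+O(|\xi|^{-4}).$$

Separate equal and unequal sample indices:
$$S_\xi\overline{S_{\xi+\omega}}=\frac1n\sum_je_\omega(\theta_j)+U_{\xi,\omega},\qquad U_{\xi,\omega}=\frac1n\sum_{j\ne l}e_{-\xi}(\theta_j)e_{\xi+\omega}(\theta_l).$$
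The first term equals one when $\omega=0$. For $\omega\ne0$, these terms contribute $O_{\mathbb P}(n^{-1/2}\log n)$ in total, uniformly in $s,h$.

For fixed $\omega$, the variables $U_{\xi,\omega}$ have bounded second moments. Two of them are orthogonal unless their indices $\xi$ are equal or sum to $-\omega$. Group the terms by $(\omega,\xi_1)$. Within a group, all dependence on $s,h$ lies in the common factor $\chi(\xi_1)\overline{\chi(\xi_1+\omega_1)}$, whose modulus is at most four. The expected supremum over $s,h$ of the contribution of the $U$ terms is therefore at most
$$C\sum_\omega(1+|\omega|)^{-3}\sum_{\xi_1}\Big(\sum_{\xi_2:\,\xi\ne0}|\xi|^{-4}\Big)^{1/2}\le C\sum_{\xi_1}(1+|\xi_1|)^{-3/2}<\infty.$$
Uniformly in $s,h$, both $G$ and $H$ thus equal $M(h)+O_{\mathbb P}(1)$, where
$$M(h)=\sum_{0<|\xi|\le R}\bar q(\xi)\,(2-2\cos2\pi\xi_1h)=O(\log n).$$

**The main term.** We claim that
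$$M(h)\ge\frac{\mathsf{Area}}\pi\log(Rh)-C.\tag{13}$$
The summands are nonnegative. We may therefore assume $Rh>1$ and keep only the annulus $1/h\le|\xi|\le R$.

The integral of $q(z,\cdot)$ over the unit circle is $\sqrt{\det g(z)}/2\pi$. Also $\bar q$ is homogeneous of degree $-2$, with $|\nabla\bar q|\le C|\xi|^{-3}$. Its sum over the annulus is consequently $\frac{\mathsf{Area}}{2\pi}\log(Rh)+O(1)$.

For the cosine term, sum by parts in $\xi_1$. Partial sums of the cosine are $O(1/h)$. For fixed $\xi_2$, the restriction of $\bar q$ to the annulus, extended by zero, has total variation at most $C\max\{|\xi_2|,1/h\}^{-2}$. Summing over $\xi_2$ bounds the cosine term by a constant. This proves (13).

**Comparison with a matching.** By (12), the function $|g^{-1/2}\nabla\psi|$ is $Cn^{-\epsilon/2}$-Lipschitz. The empirical measure of the $b_j$ is a translate of that of the $\theta_j$. By (M), its $W_2$ distance from the uniform law is $O_{\mathbb P}(\sqrt{\log n/n})$. Minkowski's inequality gives, uniformly in $s,h$,
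$$\Big(\sum_j|g^{-1/2}\nabla\psi|^2(b_j)\Big)^{1/2}\le\sqrt H+o_{\mathbb P}(1).$$

For any $a,b$, with $w=a-b$, we have
$$2\{\psi(a)-\psi(b)\}-|g^{-1/2}\nabla\psi|^2(b)\le(1+o(1))\min\{w^\top g(b)w,\delta\}.$$
The quadratic bound follows from Taylor's formula, (12), and completing the square. The bound by $\delta$ holds because $\|\psi\|_\infty\to0$.

Summing over any matching shows that its truncated cost is at least $2G-H-o_{\mathbb P}(\log n)=M(h)-o_{\mathbb P}(\log n)$. By (13),
$$M(h)\ge\frac{\mathsf{Area}}{2\pi}\{\log(nh^2)-2\epsilon\log n\}-C.$$
Choose $\epsilon$ small in terms of $\eta$. □

## F Verification of the Examples

### F.1 Proof of Proposition 1

The potential $U_\theta$ is even and $C^1$. Away from zero,
$$U_\theta''=1+\epsilon\big(P_\theta+\tfrac32P_\theta'+\tfrac12P_\theta''\big),$$
with $P_\theta$ evaluated at $\log|x|-\theta_1$. This gives the curvature bounds for small $\epsilon$. All parameter derivatives of $U_\theta$ and $U_\theta'$ are $O(x^2)$ and $O(|x|)$, respectively. Standardization is a smooth rescaling that preserves these bounds. Assumption 1 follows.

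The densities are non-Gaussian because $P_\theta$ is nonconstant. Suppose $U_\theta(cx)=U_{\theta'}(x)$ with $c>0$. Divide by $x^2$ and average over one period of $\log|x|$ to obtain $c=1$. The first Fourier mode gives $\theta_1=\theta_1'$, and the other modes give $\theta=\theta'$.

If $w^\top gw=0$, then $w\cdot\nabla_\theta U_\theta=axU_\theta'+bU_\theta'+c$ for some constants $a,b,c$. Parity gives $b=0$, evaluation at zero gives $c=0$, and the same averaging gives $a=0$. Comparing Fourier modes then gives $w=0$. Every parameter is therefore identifiable.

Take any affine velocity, and condition its residual on $(|x_j|)_j$. Translation and off-diagonal features average to zero. What remains is
$$Z=\sum_j\big\{\tfrac12e_1\cdot\rho_{\theta_j(t)}(x_j)+c_j(x_ju_{\theta_j(t)}'(x_j)-1)\big\}$$
for some coefficients $c_j$. The summands are independent and centered. Their variances are at least $c(1+c_j^2)$, and their fourth moments are at most $C(1+c_j^4)$. Hence $\mathbb EZ^2\ge cn$ and $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb E|Z|\ge c\sqrt n$. Conditional Jensen's inequality then gives $\Lambda(v)\ge c\sqrt n$.

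Finally, fix a small $\epsilon$ in the three-dimensional family, so that $g\succeq cI$. The subfamily $(\theta_1,\theta_2,N\theta_2)$ is regular, identifiable, and invariant under the rotation. Its area is at least $cN$. For fixed $N$, the area is continuous in $\epsilon$ and tends to zero with $\epsilon$. It therefore takes every positive value. □

### F.2 The Structured Many-Well path

Up to a temperature-dependent linear map, the non-Gaussian coordinates in Anonymous (2026, Appendix J) have potential
$$U_t(x)=x^2/2+tW(x),\qquad W(x)=x^4-6.5x^2-0.5x.$$
The function $W$ is bounded below and is a convex function plus a bounded one. The standardized family thus satisfies Assumption 1 on $[0,1]$.

Let $t>0$, so the density is non-Gaussian. Suppose $U_t(cx+b)-U_{t'}(x)$ is constant, with $c\ne0$. The cubic coefficient gives $b=0$. The quartic and linear coefficients give $tc^4=t'=tc$, so $c=1$ and $t=t'$. This excludes both repeated and reflected shapes.

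If $g(t)=0$, then $W=axU_t'+bU_t'+c$ for some constants. The cubic coefficient again gives $b=0$. The quartic coefficient requires $4ta=1$, while the linear coefficient requires $ta=1$. This is impossible. Every $t>0$ is therefore identifiable, and Theorem 2 applies. □
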